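\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\textbf{Sharp Stability Thresholds and Divergence Rates for Anchored SGD in Non-Convex Minimization Under Unbounded Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Blum-Gladyshev (BG-0) condition lets the variance of a stochastic gradient grow like $B_v^2\|x-x_0\|^2$, and every finite sum of smooth losses satisfies it. A standard defense against this growth is to pull the iterates toward a fixed point, which is known as Halpern anchoring or weight decay. For convex objectives, Fazla, Kaya, Upadhyay, and Hashemi proposed an ``uncertainty principle'' in which a larger batch compensates for a weaker anchor. We determine the corresponding law without convexity. For $L$-smooth objectives that are bounded below, an anchor of strength $\lambda$ can stabilize constant-step Stochastic Gradient Descent (SGD) if and only if $\lambda>L/3$. Below this value no step size $\eta$ or batch size $N$ suffices, even for finite sums of nonnegative smooth losses. We identify the exact stability boundary of single-sample SGD at every level of weak convexity. For $0<\lambda<L/3$, we show that the worst-case growth exponent of $\|x_t-x_0\|^2$ is $(1+o(1))\frac{L-\lambda}{2\lambda}\frac{\eta^2B_v^2}{N}$ as $\eta\to0$, and that this growth occurs almost surely. For weak anchors we determine the longest safe horizon up to absolute constants. Finally, we show that a decreasing anchor succeeds where a constant one fails. It gives almost sure convergence of the gradient for all Robbins-Monro step sizes, and with the classical Halpern weights it attains the optimal $\mathcal{O}(\epsilon^{-6})$ complexity without knowing the horizon.
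\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
\min_{x\in\R^p}f(x),
\end{equation}
where $f$ is smooth, bounded below, possibly non-convex, and accessible through stochastic gradients. If the variance is uniformly bounded, SGD with a constant step size $\eta$ can be run indefinitely: its average squared gradient norm settles at $\mathcal{O}(\eta)$ \cite{GL}. Least squares already violates a uniform bound. Recent work \cite{NO,AMW,FKUH} has therefore returned to a condition that originates with Blum \cite{Blum} and Gladyshev \cite{Glad}.

\begin{assumption}[BG-0 Oracle]\label{as:oracle}
Each query at $x$ returns a fresh random vector $\widetilde\nabla f(x)$ with mean $\nabla f(x)$, and for some $B_v,b_v>0$,
\begin{equation}
\E\bigl[\|\widetilde\nabla f(x)-\nabla f(x)\|^2\bigr]\le B_v^2\|x-x_0\|^2+b_v^2\qquad\text{for all }x.
\end{equation}
\end{assumption}

These works control the growing variance with the anchored iteration
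\begin{equation}\label{eq:sgd}
x_{t+1}=\beta x_0+(1-\beta)x_t-\eta g_t,\qquad\beta=\eta\lambda,
\end{equation}
where $\eta>0$, $\lambda\ge0$, and $g_t$ averages $N$ independent queries at $x_t$. This is mini-batch SGD on $F_\lambda(x)=f(x)+\frac\lambda2\|x-x_0\|^2$, and for $x_0=0$ it is SGD with weight decay. It is also the single-epoch form of the PASTA method of Fazla, Kaya, Upadhyay, and Hashemi \cite{FKUH}. We call the iteration \emph{stable} if $\sup_t\E\|x_t-x_0\|^2<\infty$.

Fazla et al.\ proved that finding an $\epsilon$-stationary point under Assumption~\ref{as:oracle} costs $\Theta(\epsilon^{-6})$ queries. They also asked how anchoring and batching are related. For smooth convex $f$ and $\eta\le\sqrt\beta/(2L)$, their Theorem~6 derives a contraction from
\begin{equation}\label{eq:old}
\beta(1-2\beta)N\ge\eta^2B_v^2,
\end{equation}
which they call a geometric-statistical uncertainty principle. According to \eqref{eq:old}, an arbitrarily weak anchor suffices once the batch is large enough. Their argument establishes sufficiency and relies on convexity. It leaves open whether such a condition is necessary, and what replaces it for the non-convex objectives that motivate the theory.

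\subsection{Contributions}
Without convexity, the trade-off between anchoring and batching breaks down. A random step can lift the iterate onto a ridge, and the gradient then carries it outward along the far side. The variance is larger at the new position, so the next ridge can be higher. Larger batches slow this feedback, but only an anchor comparable to the curvature stops it. Our results quantify each part of this description.

\begin{itemize}[leftmargin=*]
\item \textbf{The Stability Threshold:} For $L$-smooth, $\rho$-weakly convex objectives, the critical anchor strength is $\lambda_\star=\rho L/(\rho+2L)$. It equals $L/3$ for general smooth objectives. Only the excess $\lambda-\lambda_\star$ can be traded against batch size. Our stability boundary is exact for $N=1$ and is exact up to a factor $1+\mathcal{O}(\beta)$ for every $N$ (Theorem~\ref{thm:threshold}).
\item \textbf{Sharp Divergence Rates:} Below the threshold we find the worst-case growth exponent for small steps, including its constant (Theorem~\ref{thm:exact}). For weak anchors, a run of $K$ steps is safe precisely when $N(1+\beta K)\gtrsim\eta^3LB_v^2K^2$ (Theorem~\ref{thm:horizon}).
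\item \textbf{Finite Sums with Weight Decay:} The threshold remains $L/3$ when the oracle samples from finitely many nonnegative $L$-smooth losses. Below it, the training loss can grow almost surely like $\exp(c\eta^2L^2t/N)$, which is the largest possible order (Theorem~\ref{thm:losses}).
\item \textbf{Optimality of Decreasing Anchors:} With an anchor that depends only on the step sizes, every Robbins-Monro schedule drives the gradient to zero. With $\beta_t=1/(t+k)$, one single-sample run is minimax optimal at all large horizons (Theorem~\ref{thm:decay}).
\end{itemize}

\noindent\textbf{Notation:} We write $\E_t$ for expectation conditional on the history up to $x_t$, $a_+=\max\{a,0\}$, and $r(x)=(\|x-x_0\|^2+b_v^2/B_v^2)^{1/2}$. The variance bound in Assumption~\ref{as:oracle} is then $B_v^2r(x)^2$.

\section{Related Work}
\noindent\textbf{Optimization under BG-0.} Neu and Okolo \cite{NO} and Alacaoglu, Malitsky, and Wright \cite{AMW} use Halpern's iteration \cite{Halpern} to cancel the variance growth in convex and convex-concave problems. In the non-convex case, the $\epsilon^{-6}$ complexity of \cite{FKUH} is also attained by normalized momentum \cite{UFH}. Wu \cite{Wu} attains it with plain SGD under the horizon restriction $B_v^2\eta^2K(1+L\eta K)\le1/4$. He also gives a horizon-free schedule that converges almost surely and loses a power of $\log K$ in the rate. Theorem~\ref{thm:horizon} shows that the leading term of his restriction is necessary, and it determines how much anchoring relaxes it.

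\noindent\textbf{Long-run behavior of SGD.} Results on bounded iterates and invariant measures in non-convex problems usually assume dissipativity \cite{RRT,YBVE,WJ} or a signal-to-noise condition at infinity \cite{AIMM}. Any positive weight decay makes a Lipschitz objective dissipative, and $\lambda>L$ makes an $L$-smooth objective strongly convex. We are not aware of an earlier sharp threshold for smooth, lower-bounded objectives. Without a confinement assumption, the analysis of Khaled and Richt\'arik \cite{KR} for lower-bounded smooth losses contains a factor exponential in $\eta^2K$. Theorem~\ref{thm:losses} shows that the loss can actually grow at this rate, almost surely and despite weight decay.

\noindent\textbf{Techniques.} Our stability proof combines the interpolation inequalities for smooth functions \cite{THG,DS} with a sector bound, as in control-theoretic analyses of optimization \cite{LRP}. Mean-square thresholds for linear systems with multiplicative noise are classical \cite{AKG}. The Moreau envelope potential is due to Davis and Drusvyatskiy \cite{DD}. Our hard instances borrow one-way barriers from Brownian ratchets \cite{Reimann}, and they borrow from Drori and Shamir \cite{DS} the idea of sending each noise sample into a fresh coordinate. We combine these ideas in a self-similar landscape that works over an infinite run in finite dimension. Vanishing Tikhonov regularization has a long history in monotone stochastic approximation; see \cite{KNS}.

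\section{The Uncertainty Principle Beyond Convexity}
We work with a family of classes that interpolates between convex and general smooth objectives.

\begin{definition}[Function Class]
For $L>0$ and $0\le\rho\le L$, let $\cF(\rho,L)$ consist of the differentiable functions $f$, in any finite dimension, such that $\inf f>-\infty$, $\nabla f$ is $L$-Lipschitz, and $f+\frac\rho2\|\cdot\|^2$ is convex. Set
\begin{equation}
\lambda_\star=\frac{\rho L}{\rho+2L}.
\end{equation}
\end{definition}

Every $L$-smooth function that is bounded below lies in $\cF(L,L)$, for which $\lambda_\star=L/3$.

\begin{theorem}[Sharp Uncertainty Principle]\label{thm:threshold}
Let $\beta+\eta L\le1$ and $d=(\beta-\eta\lambda_\star)_+$.
\begin{enumerate}[label=(\roman*)]
\item If $Nd(2-d)>\eta^2B_v^2$, then \eqref{eq:sgd} is stable for every $f\in\cF(\rho,L)$ and every oracle satisfying Assumption~\ref{as:oracle}.
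\item If $d(2N-d)<\eta^2B_v^2$, then there are a one-dimensional $f\in\cF(\rho,L)$ and an oracle satisfying Assumption~\ref{as:oracle} such that $\liminf_{t\to\infty}\frac1t\log r(x_t)>0$ almost surely.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:threshold} contains the proof. For $N=1$ the two conditions meet, so the stability boundary is exactly
\begin{equation}
(1-\beta+\eta\lambda_\star)^2+\eta^2B_v^2=1.
\end{equation}
For larger $N$, the two left-hand sides in the theorem differ by a factor of at most $1+\beta$. When $\rho=0$, the theorem confirms that \eqref{eq:old} has the correct order for small $\beta$. When $\rho>0$ and $\lambda\le\lambda_\star$, we have $d=0$, and part (ii) applies to every batch size and every admissible step size.

Consequently, constant parameters cannot deliver both stability and accuracy. Stability on $\cF(L,L)$ forces $\lambda>L/3$. With such an anchor, take $f(x)=\frac L2(x-1)^2$, $x_0=0$, and exact gradients. The iterates increase to $L/(L+\lambda)<3/4$, so the gradient never falls to a quarter of its initial size.

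\section{Divergence Rates Below the Threshold}
Instability would matter little if it took an exponentially long time to appear. We now show that it can appear after polynomially many steps, and we determine how many. The proofs for this section are in Appendix~\ref{app:rates}.

\subsection{The Exact Exponent for a Fixed Anchor}
For $0<\lambda<\rho$, define the amplification factor
\begin{equation}
A(\lambda)=\frac{L(\rho-\lambda)}{\lambda(L+\rho)}.
\end{equation}
It equals $(L-\lambda)/(2\lambda)$ when $\rho=L$, and $A(\lambda)>1$ holds exactly when $\lambda<\lambda_\star$.

\begin{theorem}[Exact Growth Exponent]\label{thm:exact}
Fix $0<\rho\le L$, $B_v$, $b_v$, $N$, $\lambda\in(0,\lambda_\star)$, and $\zeta\in(0,1)$. For all sufficiently small $\eta$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $f\in\cF(\rho,L)$ and every oracle satisfying Assumption~\ref{as:oracle},
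\[
\limsup_{t\to\infty}\frac1t\log\E[r(x_t)^2]\le(1+\zeta)A(\lambda)\frac{\eta^2B_v^2}{N}.
\]
\item For some such $f$ and oracle, almost surely,
\[
\liminf_{t\to\infty}\frac1t\log r(x_t)^2\ge(1-\zeta)A(\lambda)\frac{\eta^2B_v^2}{N}.
\]
\end{enumerate}
\end{theorem}

The factor $A(\lambda)$ has a geometric meaning. In the hard instance, a random step of length $s$ places one coordinate on a ridge of $F_\lambda$. That coordinate then slides outward to about $\sqrt{A(\lambda)}\,s$, where a local minimum holds it against the anchor. At $\lambda=\lambda_\star$ the slide has length zero. For $\lambda>\lambda_\star$, Theorem~\ref{thm:threshold} gives stability at small steps. In units of $\eta^2B_v^2/N$, the limiting exponent therefore decreases to $1$ as $\lambda\uparrow\lambda_\star$ and then drops to $0$.

\subsection{The Safe Horizon for Weak Anchors}
Accurate optimization requires a small $\lambda$, so we next give bounds that are uniform down to $\lambda=0$. Define
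\begin{equation}
\kappa=\frac{\eta LB_v^2}{N},\qquad\Lambda=\lambda+\sqrt\kappa,\qquad\Gamma=\frac{\eta\kappa}{\Lambda},\qquad\Phi(x)=f(x)-\inf f+\frac\Lambda2r(x)^2.
\end{equation}

\begin{theorem}[Tight Growth for Weak Anchors]\label{thm:horizon}
Let $\eta(L+\lambda+B_v)\le1/4$ and $\Lambda\le L/200$. There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $f\in\cF(L,L)$ and every oracle satisfying Assumption~\ref{as:oracle}, we have $\E[\Phi(x_t)]\le e^{4\Gamma t}\Phi(x_0)$ for all $t$.
\item There is a finite family of $(L+B_v)$-smooth losses, with average $f\in\cF(L,L)$, such that uniform sampling satisfies Assumption~\ref{as:oracle} and, for every $\delta\in(0,1)$,
\[
\mathbb{P}\bigl(\Phi(x_t)\ge\delta e^{c\Gamma t}\Phi(x_0)\text{ for all }t\bigr)\ge1-\delta.
\]
Moreover, $\liminf_t\frac1t\log r(x_t)^2\ge c\Gamma$ and $\limsup_t\frac1t\log\|\nabla f(x_t)\|^2\ge c\Gamma$ almost surely.
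\end{enumerate}
\end{theorem}

In this regime, $\Phi$ stays within a constant factor of its initial value for $K$ steps on all instances if and only if $\Gamma K=\mathcal{O}(1)$. This means that $\eta\kappa K\lesssim\lambda$ or $\eta^2\kappa K^2\lesssim1$, which is equivalent to
\begin{equation}\label{eq:horizon}
N(1+\beta K)\gtrsim\eta^3LB_v^2K^2.
\end{equation}
Condition \eqref{eq:horizon} is the non-convex counterpart of \eqref{eq:old} for weak anchors, and it necessarily involves the horizon. The batch must grow quadratically in $K$ without an anchor, and linearly in $K$ once $\beta K\ge1$.

\subsection{Nonnegative Losses with Weight Decay}
The oracle behind Theorem~\ref{thm:threshold}(ii) makes rare, very large errors. The next result shows that the same threshold governs ordinary empirical risk minimization.

\begin{theorem}[Critical Weight Decay]\label{thm:losses}
Let $x_0=0$, and let the oracle return the gradient of a loss drawn uniformly from a finite family of nonnegative $L$-smooth losses with average $f$.
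\begin{enumerate}[label=(\roman*)]
\item If $\lambda>L/3$, $\eta(L+\lambda)\le1$, and $\eta<N(\lambda-L/3)/(2L^2)$, then \eqref{eq:sgd} is stable for every such family.
\item Let $0\le\lambda<L/3$, $\eta\le1/(6L)$, and $N\ge1$. Every such family satisfies $\E[F_\lambda(x_t)]\le e^{2\eta^2L^2t/N}F_\lambda(x_0)$. Some such family satisfies, almost surely,
\[
\liminf_{t\to\infty}\frac1t\log f(x_t)\ge c\frac{\eta^2L^2}{N},\qquad
\limsup_{t\to\infty}\frac1t\log\|\nabla F_\lambda(x_t)\|^2\ge c\frac{\eta^2L^2}{N},
\]
where $c>0$ depends only on $\lambda/L$.
\end{enumerate}
\end{theorem}

\begin{remark}
The instances in this section are high-dimensional and depend on $\eta$ and $N$. If one gives up the sharp rate and threshold, a single instance on the line suffices. Let $P$ be smooth, positive, and $1$-periodic, with $P(s)=e^{-3s}$ on $[0,2/3]$. The losses $f_1(x)=x^2P(\log|x|)$ and $f_2(x)=x^2P(\log|x|-\frac13)$, set to zero at the origin, are nonnegative and $L$-smooth for some $L$.

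Apply SGD with weight decay $\lambda<e^{-2}$, any step $\eta\le1/(L+\lambda)$, and any batch size. Every possible update map is odd and nondecreasing. Modulo $1$, the loss $f_1$ pushes outward when $\log|x|\in[0,\frac23]$, and $f_2$ does so when $\log|x|\in[\frac13,1]$, since $f_i'(x)/x\le-e^{-2}$ there. Both push outward at the integers, so $\lfloor\log|x_t|\rfloor$ never decreases. It increases after a sufficiently long run of $f_1$ samples followed by such a run of $f_2$ samples, and the required lengths do not depend on the state. Hence $|x_t|$ grows exponentially, almost surely, from every nonzero starting point.
\end{remark}

\section{Optimal Complexity with a Decreasing Anchor}
Let the parameters in \eqref{eq:sgd} now depend on time, with $\beta_t=\eta_t\lambda_t$ and $N=1$. Lowering the anchor from $\lambda_{t-1}$ to $\lambda_t$ lowers the regularized objective by a multiple of the squared distance. The noise raises it by a term of the same form. The first effect dominates when
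\begin{equation}\label{eq:decrease}
\lambda_{t-1}-\lambda_t\ge4LB_v^2\eta_t^2.
\end{equation}
This condition constrains the decrements of the anchor, so it allows the bias to vanish.

\begin{theorem}[Convergence with Decreasing Anchors]\label{thm:decay}
Let $f\in\cF(L,L)$ and let Assumption~\ref{as:oracle} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $\eta_t>0$ be deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, and set $\lambda_t=(\sum_{s>t}\eta_s^2)^{1/2}$. Then $\nabla f(x_t)\to0$ almost surely.
\item Let $\Delta>0$ satisfy $\Delta\ge f(x_0)-\inf f$, and set
\[
\beta_t=\frac1{t+k},\qquad\lambda_t=\Bigl(\frac{12LB_v^2}{t+k}\Bigr)^{1/3},\qquad\eta_t=\frac{\beta_t}{\lambda_t},
\]
where $k\ge2$ is large enough that $\eta_0\le1/(2L)$ and $\lambda_{-1}\le\min\{L,2\Delta B_v^2/b_v^2\}$. Then, for every $K\ge k$,
\[
\frac1K\sum_{t=0}^{K-1}\E\|\nabla f(x_t)\|^2\le60\Delta\Bigl(\frac{LB_v^2}{K}\Bigr)^{1/3}.
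\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:decay} for the proof. Part (i) uses no problem parameters. For small $\epsilon$, part (ii) gives $\mathcal{O}(LB_v^2\Delta^3\epsilon^{-6})$ queries, which matches the leading term of the lower bound in \cite[Theorem~1]{FKUH}. It needs no epochs, batches, or target accuracy, and it loses no logarithm.

\section{Conclusion}
We determined when a constant anchor stabilizes SGD under BG-0 noise and how fast the iterates can diverge otherwise. For smooth objectives the critical strength is $L/3$, and a weaker anchor provides only a finite safe horizon. A decreasing anchor gives convergence at the optimal rate. Three questions remain: the small gap in Theorem~\ref{thm:threshold} for $N>1$, the sharp rates for finite sums in a fixed dimension, and the effect of momentum or anchor resets.

\appendix
\section{Proof of the Stability Threshold}\label{app:threshold}
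Translating $x$, dividing lengths by $b_v/B_v$, and dividing $f$ by $(b_v/B_v)^2$ preserves $\rho$, $L$, $B_v$, and the iteration. In all proofs we may therefore assume
\[
x_0=0,\qquad b_v=B_v=:B,\qquad r(x)=\sqrt{1+\|x\|^2}.
\]
Let $T(x)=(1-\beta)x-\eta\nabla f(x)$. Then $\E_t[x_{t+1}]=T(x_t)$, and the conditional variance of $x_{t+1}$ is at most $\eta^2B^2r(x_t)^2/N$. By induction, all iterates have finite second moments. We use the standard consequence of the descent lemma
\begin{equation}\label{eq:self}
\|\nabla f(x)\|^2\le2L\,(f(x)-\inf f).
\end{equation}

\subsection{A Sector Bound and Its Extremal Functions}
\begin{lemma}[Sector Bound]\label{lem:sector}
For each $f\in\cF(\rho,L)$ there is $C_f<\infty$ such that, for all $x$,
\[
\Bigl\|\nabla f(x)-\frac{L-\lambda_\star}2x\Bigr\|\le\frac{L+\lambda_\star}2\|x\|+C_f.
\]
\end{lemma}
\begin{proof}
Write $g=\nabla f(x)$. The function $h=f+\frac\rho2\|\cdot\|^2$ is convex and $(L+\rho)$-smooth, so
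\[
h(0)\ge h(x)-\langle\nabla h(x),x\rangle+\frac{\|\nabla h(x)-\nabla h(0)\|^2}{2(L+\rho)}.
\]
Bounding $f(x)$ from below by \eqref{eq:self} gives
\[
f(0)-\inf f\ge\frac{\|g\|^2}{2L}-\langle g,x\rangle-\frac\rho2\|x\|^2+\frac{\|g+\rho x-\nabla f(0)\|^2}{2(L+\rho)}.
\]
Since $\|g+\rho x\|\le\|\nabla f(0)\|+2L\|x\|$, deleting $\nabla f(0)$ from the last term changes it by $\mathcal{O}(1+\|x\|)$. Expanding the remaining quadratic form gives
\[
\frac{\|g\|^2}{2L}-\langle g,x\rangle-\frac\rho2\|x\|^2+\frac{\|g+\rho x\|^2}{2(L+\rho)}
=\frac{2L+\rho}{2L(L+\rho)}\langle g-Lx,\,g+\lambda_\star x\rangle.
\]
Hence, for some $C$ depending on $f$,
\[
\Bigl\|g-\frac{L-\lambda_\star}2x\Bigr\|^2-\Bigl(\frac{L+\lambda_\star}2\Bigr)^2\|x\|^2=\langle g-Lx,\,g+\lambda_\star x\rangle\le C(1+\|x\|).
\]
Completing the square in $\|x\|$ proves the lemma.
\end{proof}

All our hard instances are assembled from the following scalar functions.

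\begin{definition}[Profiles and Ramps]
A \emph{profile} is a nonnegative $C^1$ function $\phi$ with compact support in $(0,\infty)$, such that $\phi'$ is piecewise linear with slopes in $[-\rho,L]$. For $R>1$ and $v>0$, a profile is an \emph{$(R,v)$-ramp for $\lambda$} if $\phi'(z)+\lambda z\le-v$ on $[1,R]$.
\end{definition}

If $M>1$ exceeds the ratio of the largest to the smallest point in the support of $\phi$, define
\begin{equation}\label{eq:periodic}
f_M(z)=\sum_{l\in\Z}M^{2l}\phi(|z|/M^l).
\end{equation}
The summands have disjoint supports, and $|f_M'(z)|\le L|z|$. Thus $f_M$ is an even, nonnegative member of $\cF(\rho,L)$ with $f_M(Mz)=M^2f_M(z)$.

\begin{lemma}[Extremal Profiles]\label{lem:profile}
Let $0<\lambda'<\lambda_\star$. There are profiles with $\phi'(z)=-\lambda'z$ on $[1,R]$, where $R>1$ and $R^2$ is arbitrarily close to $A(\lambda')$. Such a profile is an $(R,\lambda'-\lambda)$-ramp for every $\lambda\in[0,\lambda')$.
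\end{lemma}
\begin{proof}
For small $a>0$, set
\[
\phi'(z)=\begin{cases}
\min\{L(z-a),\ \rho(1-z)-\lambda'\},&a\le z\le1,\\
-\lambda'z,&1\le z\le R,\\
-\lambda'R+L(z-R),&R\le z\le R(1+\lambda'/L),
\end{cases}
\]
and let $\phi'=0$ elsewhere. This function is continuous, has admissible slopes, and changes sign once, from positive to negative. Its primitive vanishing at $0$ is therefore a profile whenever $\int\phi'=0$, that is, whenever
\[
\frac{\lambda'(L+\lambda')}{2L}R^2=\int_0^1\bigl(\phi'(z)+\lambda'z\bigr)\,dz.
\]
We define $R$ by this equation. As $a\downarrow0$, the integrand tends to a triangle with base $[0,1]$ and slopes $L+\lambda'$ and $-(\rho-\lambda')$. Its area is $(L+\lambda')(\rho-\lambda')/(2(L+\rho))$. Hence $R^2\to A(\lambda')>1$. The last claim holds because $(\lambda-\lambda')z\le\lambda-\lambda'$ for $z\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
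\begin{proof}
\textbf{Part (i).} The hypothesis forces $d=\beta-\eta\lambda_\star>0$. Since $\beta+\eta L\le1$, Lemma~\ref{lem:sector} gives
\[
\|T(x)\|\le\Bigl(1-\beta-\eta\frac{L-\lambda_\star}2+\eta\frac{L+\lambda_\star}2\Bigr)\|x\|+\eta C_f=(1-d)\|x\|+\eta C_f.
\]
The hypothesis also says that $(1-d)^2+\eta^2B^2/N<1$. Choose $Q$ strictly between this number and $1$. Then, for some $C<\infty$,
\[
\E_t\|x_{t+1}\|^2\le\|T(x_t)\|^2+\frac{\eta^2B^2}N(1+\|x_t\|^2)\le Q\|x_t\|^2+C,
\]
which implies stability.

\textbf{Part (ii).} If $\rho>0$, choose $\lambda'\in(0,\lambda_\star)$ so close to $\lambda_\star$ that $d'=(\beta-\eta\lambda')_+$ satisfies $d'(2N-d')<\eta^2B^2$. Let $f=f_M$ for a profile from Lemma~\ref{lem:profile}. If $\rho=0$, take $\lambda'=0$, $d'=d$, $f=0$, and $M=2$. In both cases $T$ is odd and nondecreasing, and
\[
T(Mx)=MT(x),\qquad|T(x)|\le2|x|,\qquad T(1)=1-\beta+\eta\lambda'\ge1-d'\ge0.
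\]

We first define the oracle for $x\in[1,M)$. Fix a small $\tau\in(0,1)$, and put
\[
z=\max\{1,T(x)+\tau\}\le2M+1,\qquad s=z-T(x)\in[\tau,1].
\]
Let $Y$ take values in $\{0,z+1,z+M\}$, with
\[
\mathbb{P}(Y=z+1)=\frac{(1-\tau)s}{N(z+1)},\qquad\mathbb{P}(Y=z+M)=\frac{\tau s}{N(z+M)}.
\]
The oracle returns $f'(x)+(NY-s)/\eta$. It is unbiased because $\E Y=s/N$, and
\[
\operatorname{Var}(NY)=Ns\bigl(z+1+\tau(M-1)\bigr)-s^2.
\]
If $z=1$, then $s\le d'$. Since $s\mapsto s(2N-s)$ increases on $[0,1]$, the last display is at most $d'(2N-d')+\tau NM$. If $z>1$, then $s=\tau$, and it is at most $\tau N(3M+2)$. For small $\tau$ both bounds are below $\eta^2B^2$, so the oracle has variance at most $B^2x^2$.

Extend the oracle to all $x\ne0$ by the symmetries $x\mapsto-x$ and $x\mapsto Mx$. At $x=0$, let it return $\pm B$ with equal probability. Assumption~\ref{as:oracle} then holds everywhere.

From $x\in[1,M)$, the next iterate is $z-\sum_{l=1}^NY_l$ with independent copies $Y_l$ of $Y$. It either equals $z\ge1$ or is at most $-1$. It is at most $-M$ with probability at least $p_0=\tau^2/(N(3M+1))$. The iterates leave $0$ almost surely. From then on, $\lfloor\log_M|x_t|\rfloor$ never decreases, and it increases at each step with conditional probability at least $p_0$. The strong law for bounded martingale differences, applied to the indicators of these increases, gives $\liminf_t\frac1t\log|x_t|\ge p_0\log M$ almost surely.
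\end{proof}

\section{Proofs of the Divergence Rates}\label{app:rates}
\subsection{From a Ramp to a Divergent Instance}
One construction supplies all three lower bounds.

\begin{proposition}[Amplification by Ramps]\label{prop:main}
There is an absolute constant $\theta_0>0$ with the following property. Let $\eta(L+\lambda+B)\le1/4$, let $\phi$ be an $(R,v)$-ramp for $\lambda$, and fix $\omega\in(1,R)$ and $\tau\in(0,1/4]$. Take either $\theta=1$ and any $q>1$, or $\theta=\theta_0$ and $q=2$. Set
\[
\alpha=\frac{\tau\eta v}{2R},\qquad G=(1-\tau)\Bigl(\frac{\theta R}{\omega q}\Bigr)^2\frac{\eta^2B^2}N,
\]
and let $0<\gamma<\log(1+\min\{\alpha,G\})$. Then there are a nonnegative $f\in\cF(\rho,L)$ with $f(0)=0$ and an oracle satisfying Assumption~\ref{as:oracle} such that:
\begin{enumerate}[label=(\alph*)]
\item For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
r(x_t)^2+\frac{2R}vf(x_t)\ge\delta e^{\gamma t}\qquad\text{for all }t.
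\]
\item Almost surely, $\inf_te^{-\gamma t}r(x_t)^2>0$ and
\[
\limsup_{t\to\infty}e^{-\gamma t}\min\{\|\nabla f(x_t)\|^2,\|\nabla F_\lambda(x_t)\|^2\}>0.
\]
\end{enumerate}
For the choice $(\theta_0,2)$, the oracle samples uniformly from losses $f\pm Bh_i$, $i=1,\dots,n$, with $\|\nabla^2h_i\|\le1$ and $|h_i|\le r^2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The objective.} Choose an integer $m\ge3$ so large that $M=q^m\ge2$ is admissible in \eqref{eq:periodic}. In particular $M>R$. The variable is a matrix $x\in\R^{n\times m}$ with the Euclidean norm, rows $x_{i\cdot}$, and columns indexed by $0,\dots,m-1$. Write $[j]$ for $j$ modulo $m$. We choose $n$ last. The constants $c,C>0$ in this proof may depend on all the fixed parameters, but not on $n$ or $x$. Define
\[
\sigma_j=\frac{\eta B\theta q^j}{N\omega}\quad(j\in\Z),\qquad f(x)=\sum_{i=1}^n\sum_{k=0}^{m-1}\sigma_k^2f_M(x_{ik}/\sigma_k).
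\]
This separable function is nonnegative and lies in $\cF(\rho,L)$. By homogeneity of $f_M$, the scale $\sigma_k$ in column $k$ may be replaced by any $\sigma_j$ with $[j]=k$.

\textbf{Step 2: The oracle.} The oracle draws a uniform row $i$ and an independent uniform sign $\xi$, and returns $\nabla f(x)+\xi Bw_i(x)$. Let $j(x)$ be the integer with $q^{j(x)}\le r(x)<q^{j(x)+1}$. We require
\begin{equation}\label{eq:kick}
\|w_i(x)\|\le r(x),\qquad\|w_i(x)-u_i(x)\|\le\|x_{i\cdot}\|,
\end{equation}
where $u_i(x)$ is supported on row $i$ and has the entry $\theta q^{j(x)}$ in column $[j(x)]$. The first inequality implies Assumption~\ref{as:oracle}.

For $\theta=1$, take $w_i=u_i=q^{j(x)}e_{i,[j(x)]}$. For the second choice, fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(1/2,4)$. Take $w_i=\nabla h_i$, where
\[
h_i(x)=\theta_0\sum_{j\in\Z}2^j\chi\bigl(r(x)/2^j\bigr)x_{i,[j]}.
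\]
At each $x$, at most three consecutive indices $j$ contribute, and they lie in distinct columns. We have
\[
\nabla h_i(x)=\theta_0\sum_j2^j\chi(r/2^j)e_{i,[j]}+\theta_0\sum_j\chi'(r/2^j)x_{i,[j]}\nabla r,
\]
and we let $u_i$ be the first of these two terms. For contributing indices, $2^j/2\le r\le4\cdot2^j$. Also $|x_{i,[j]}|\le r$, $\|\nabla r\|\le1$, and $\|\nabla^2r\|\le1/r$. A small absolute $\theta_0$ therefore gives \eqref{eq:kick} and $\|\nabla^2h_i\|\le1$. Since $h_i(0)=0$ and $\|\nabla h_i\|\le r$, we also have $|h_i|\le r^2$.

\textbf{Step 3: A potential that exact steps cannot decrease.} On $[1,M]$, let $\psi$ interpolate linearly between the values
\[
\psi(1)=R^2/M^2,\qquad\psi(\omega)=(1-\tau)R^2,\qquad\psi(R)=\psi(M)=R^2.
\]
Extend it to $[0,\infty)$ by $\psi(Mz)=M^2\psi(z)$ and $\psi(0)=0$. Then $\psi$ is continuous and nondecreasing, with $cz^2\le\psi(z)\le Cz^2$ and $\psi'(z)\le Cz$. Its slope is at least $R/2$ on $[1,\omega]$ and at least $\tau R$ on $[\omega,R]$. Define
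\[
W(x)=1+\sum_{i,k}\sigma_k^2\psi(|x_{ik}|/\sigma_k).
\]
These bounds and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:Wreg}
cr(x)^2\le W(x)\le Cr(x)^2,\qquad|W(x)-W(y)|\le C(\|x\|+\|y\|)\|x-y\|.
\end{equation}

The map $T$ acts on each normalized coordinate $z=x_{ik}/\sigma_k$ as $S(z)=(1-\beta)z-\eta f_M'(z)$. This map is odd and increasing, and it commutes with multiplication by $M$. We claim that
\begin{equation}\label{eq:scalar}
\psi(S(z))\ge\psi(z)+\alpha\bigl(\psi(z)-z^2\bigr)_+,\qquad\psi(z)\le z^2+\frac{2R}vf_M(z)\qquad(z\ge0).
\end{equation}
By homogeneity it suffices to consider $z\in[1,M]$.

If $z\in[R,M]$, then $\psi(z)=R^2\le z^2$ and $S(z)\ge S(R)\ge R$, so both inequalities hold. If $z\in[1,R]$, then
\[
\psi(z)-z^2\le R^2-z^2\le2R(R-z).
\]
The ramp property gives $f_M(z)\ge v(R-z)$, which proves the second inequality. It also gives $S(z)\ge z+\eta v$, where $\eta v\le\eta L\le R$. Hence
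\[
\psi(S(z))-\psi(z)\ge\tau R\min\{\eta v,R-z\}\ge\tau\eta v(R-z)=2\alpha R(R-z),
\]
which proves the first. Summing \eqref{eq:scalar} over the coordinates yields
\begin{equation}\label{eq:Wdrift}
W(T(x))\ge W(x)+\alpha\bigl(W(x)-r(x)^2\bigr)_+,\qquad W(x)\le r(x)^2+\frac{2R}vf(x).
\end{equation}

\textbf{Step 4: Noise increases the potential.} Fix $x$, and write $r=r(x)$ and $j=j(x)$. The next iterate is
\[
x^+=T(x)-\frac{\eta B}N\sum_{l=1}^N\xi_lw_{i_l}(x).
\]
Call the step \emph{good} if the sampled rows $i_1,\dots,i_N$ are distinct and each has norm at most $n^{-1/4}r$. At most $\sqrt n$ rows have larger norm. A step thus fails to be good with probability at most $N^2/n+N/\sqrt n$.

On a good step, let $y$ be $T(x)$ with the sampled rows replaced by zero, and let
\[
\tilde x=y-\frac{\eta B}N\sum_{l=1}^N\xi_lu_{i_l}(x).
\]
By \eqref{eq:kick} and $|S(z)|\le2|z|$,
\begin{equation}\label{eq:close}
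\|y-T(x)\|+\|\tilde x-x^+\|\le Cn^{-1/4}r,
\end{equation}
and all four vectors have norm at most $Cr$. Each sampled row of $\tilde x$ has the entry $\pm\omega\sigma_j$ in column $[j]$. Since $W$ is separable, $\psi\ge0$, and $q^j\ge r/q$,
\[
W(\tilde x)\ge W(y)+N\sigma_j^2\psi(\omega)\ge W(y)+Gr^2.
\]
Combining this with \eqref{eq:Wreg}, \eqref{eq:Wdrift}, and \eqref{eq:close}, we find that on a good step
\begin{align*}
W(x^+)&\ge W(x)+\alpha\bigl(W(x)-r^2\bigr)_++Gr^2-Cn^{-1/4}r^2\\
&\ge\bigl(1+\min\{\alpha,G\}-Cn^{-1/4}\bigr)W(x).
\end{align*}

On every step we have $|S(z)|\ge(1-\eta(L+\lambda))|z|$ and $\|x^+-T(x)\|\le\eta Br$. Since $r(\cdot)$ is $1$-Lipschitz, it follows that $r(x^+)\ge(1-\eta(L+\lambda+B))r\ge3r/4$. Thus $W(x)/W(x^+)\le C$ always. For $n$ large enough, uniformly in $x$,
\begin{equation}\label{eq:super}
\E\Bigl[\frac{W(x)}{W(x^+)}\Bigr]\le\frac1{1+\min\{\alpha,G\}-Cn^{-1/4}}+\frac C{\sqrt n}\le e^{-\gamma}.
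\end{equation}

\textbf{Step 5: Conclusion.} By \eqref{eq:super}, $e^{\gamma t}/W(x_t)$ is a nonnegative supermartingale with initial value $1$. Its supremum exceeds $1/\delta$ with probability at most $\delta$. Together with the second inequality in \eqref{eq:Wdrift}, this proves (a). The supremum is almost surely finite, so \eqref{eq:Wreg} gives the first claim in (b).

Finally, $1<\omega<R$ and $\sigma_j\ge cr$. After enlarging $n$, \eqref{eq:close} shows that on a good step some entry of $x^+$ in column $[j]$ has absolute value in $[\sigma_j,R\sigma_j]$. The corresponding partial derivatives of $f$ and $F_\lambda$ have absolute value at least $v\sigma_j\ge cr$. For large $n$, each step is good with conditional probability at least $1/2$, so good steps occur infinitely often almost surely. This proves the second claim in (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
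\begin{proof}
\textbf{Part (i).} Assume $\inf f=0$ and write $F=F_\lambda$. This function is $(L+\lambda)$-smooth and $(\rho-\lambda)$-weakly convex. Fix $\mu>\rho-\lambda$ and $\tau>0$. The constants $c,C>0$ below depend on the fixed parameters, including $\mu$ and $\tau$, but not on $\eta$ or $f$. Consider the Moreau envelope
\[
H(x)=\min_y\Bigl\{F(y)+\frac\mu2\|x-y\|^2\Bigr\}.
\]
Let $y$ be the minimizer and put $u=\mu(x-y)=\nabla F(y)$. Using the trial point $y+\frac\mu{\mu+L+\lambda}h$ in the definition of $H(x+h)$ gives
\begin{equation}\label{eq:Hupper}
H(x+h)\le H(x)+\langle u,h\rangle+\frac\ell2\|h\|^2,\qquad\ell=\frac{\mu(L+\lambda)}{\mu+L+\lambda}.
\end{equation}
Weak convexity and smoothness, applied to $x$ and $y$, give
\[
\langle u,\nabla F(x)\rangle\ge\Bigl(1-\frac{\rho-\lambda}\mu\Bigr)\|u\|^2=c\|u\|^2,\qquad\|\nabla F(x)\|\le C\|u\|.
\]
By \eqref{eq:self}, $H(x)\ge F(y)\ge\frac1{2L}\|u-\lambda y\|^2+\frac\lambda2\|y\|^2$. Substituting $y=x-u/\mu$ and applying Young's inequality yields
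\begin{equation}\label{eq:Hlower}
\|x\|^2\le(1+\tau)\frac{2L}{\lambda(L+\lambda)}H(x)+C\|u\|^2.
\end{equation}
Apply \eqref{eq:Hupper} with $x=x_t$ and $h=x_{t+1}-x_t$, and bound the variance using \eqref{eq:Hlower}. This gives
\[
\E_t[H(x_{t+1})]\le\Bigl(1+(1+\tau)\frac{\ell L}{\lambda(L+\lambda)}\frac{\eta^2B^2}N\Bigr)H(x_t)-(c\eta-C\eta^2)\|u\|^2+C\eta^2.
\]
For small $\eta$ we may discard the term in $\|u\|^2$. Since $F\ge0$, we have $\|u\|^2\le2\mu H(x)$, so \eqref{eq:Hlower} implies $r(x)^2\le1+CH(x)$. The growth exponent of $\E[r(x_t)^2]$ is therefore at most
\[
(1+\tau)\frac{\mu L}{\lambda(\mu+L+\lambda)}\frac{\eta^2B^2}N.
\]
The middle factor tends to $A(\lambda)$ as $\mu\downarrow\rho-\lambda$. Choosing $\mu$ and $\tau$ according to $\zeta$ proves (i).

\textbf{Part (ii).} Apply Proposition~\ref{prop:main} with $\theta=1$ to a ramp from Lemma~\ref{lem:profile}. Take $\lambda'>\lambda$ close to $\lambda$, $R^2$ close to $A(\lambda')$, $\omega$ and $q$ close to $1$, and $\tau$ small. These choices do not depend on $\eta$, and they ensure $G\ge(1-\zeta/2)A(\lambda)\eta^2B^2/N$. As $\eta\to0$, $\alpha$ is proportional to $\eta$ and $G$ to $\eta^2$, so $\log(1+\min\{\alpha,G\})=(1-o(1))G$. Thus $\gamma=(1-\zeta)A(\lambda)\eta^2B^2/N$ is admissible for small $\eta$, and part (b) of the proposition applies.
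\end{proof}

\subsection{Proof of Theorem~\ref{thm:horizon}}
\begin{proof}
\textbf{Part (i).} Let $D=\nabla F_\lambda(x_t)$. The function $\Phi$ is $2L$-smooth, and $\nabla\Phi(x_t)=D+\sqrt\kappa\,x_t$. Using $\eta L\le1/4$ and $\sqrt\kappa\,|\langle x_t,D\rangle|\le\frac14\|D\|^2+\kappa\|x_t\|^2$, we obtain
\begin{align*}
\E_t[\Phi(x_{t+1})]&\le\Phi(x_t)-\eta\langle D+\sqrt\kappa\,x_t,D\rangle+L\eta^2\|D\|^2+\eta\kappa\,r(x_t)^2\\
&\le\Phi(x_t)+2\eta\kappa\,r(x_t)^2\le(1+4\Gamma)\Phi(x_t).
\end{align*}
Iterating proves (i).

\textbf{Part (ii).} Put $R=\sqrt{L/(32\Lambda)}\ge5/2$ and $v=\Lambda R=L/(32R)$. Let $\phi'$ interpolate linearly between the points
\[
(\tfrac14,0),\quad(\tfrac12,a),\quad(\tfrac34,0),\quad(1,-2v),\quad(R,-2v),\quad(R+\tfrac14,0),
\]
and vanish elsewhere. Its negative part has area $2v(R-\frac34)\le L/16$, and its positive part has area $a/4$. Choose $a\le L/4$ to make the areas equal. All slopes then lie in $[-L,L]$, so the primitive $\phi$ is a profile. On $[1,R]$ we have $\phi'(z)+\lambda z\le-2v+\Lambda R=-v$, so $\phi$ is an $(R,v)$-ramp for $\lambda$.

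Apply Proposition~\ref{prop:main} with $(\theta,q)=(\theta_0,2)$, $\omega=2$, and $\tau=1/4$. Since $\Lambda^2\ge\kappa$,
\[
\alpha=\frac{\eta\Lambda}8\ge\frac\Gamma8,\qquad G=\frac{3\theta_0^2}{2048}\,\Gamma.
\]
Because $\Gamma\le\eta\Lambda\le1$, we may take $\gamma=c\Gamma$ with an absolute $c>0$. The losses $f\pm Bh_i$ are $(L+B)$-smooth. Finally,
\[
r(x)^2+\frac{2R}vf(x)=\frac2\Lambda\Phi(x)=\frac{\Phi(x)}{\Phi(0)},
\]
so all claims follow from parts (a) and (b) of the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:losses}}
\begin{proof}
\textbf{Part (i).} For a sampled loss $f_i$, we have $\E\|\nabla f_i(x)\|^2\le2L^2\|x\|^2+2\E\|\nabla f_i(0)\|^2$. Assumption~\ref{as:oracle} thus holds with $B_v^2=2L^2$. With $d=\eta(\lambda-L/3)\le1$, the hypothesis gives $Nd(2-d)\ge Nd>2\eta^2L^2$. Theorem~\ref{thm:threshold}(i) applies.

\textbf{Part (ii).} Applying \eqref{eq:self} to each nonnegative loss bounds the variance of one sample by $2Lf(x)\le2LF_\lambda(x)$. The descent lemma then gives
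\[
\E_t[F_\lambda(x_{t+1})]\le\bigl(1+\eta^2L(L+\lambda)/N\bigr)F_\lambda(x_t),
\]
which implies the upper bound.

For the lower bound, choose $s>0$, with $s/L$ depending only on $\lambda/L$, such that $\tilde\lambda=\lambda+2s$ and $\tilde L=L-3s$ satisfy $\tilde\lambda<\tilde L/3$. Lemma~\ref{lem:profile}, applied to $\cF(\tilde L,\tilde L)$, provides an $(R,v)$-ramp for $\tilde\lambda$ in which $R$ and $v/L$ depend only on $\lambda/L$. Apply Proposition~\ref{prop:main} to this class and anchor strength, with $B=s$, $(\theta,q)=(\theta_0,2)$, $\omega=(1+R)/2$, and $\tau=1/4$. Its step-size condition holds because $\eta(\tilde L+\tilde\lambda+s)=\eta(L+\lambda)\le2/9$. Here $\alpha$ is a constant multiple of $\eta L$ and $G$ is a constant multiple of $\eta^2L^2/N$. We may therefore take $\gamma=c\eta^2L^2/N$.

Let $\tilde f$ be the resulting objective, and define the losses
\[
f_{i,\pm}=\tilde f+sr^2\pm sh_i,\qquad i=1,\dots,n.
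\]
They are nonnegative, and their smoothness constant is at most $\tilde L+3s=L$. SGD on these losses with weight decay $\lambda$ is exactly the iteration of the proposition with anchor strength $\tilde\lambda$. Their average satisfies $f\ge sr^2$ and $\nabla F_\lambda(x)=\nabla\tilde f(x)+\tilde\lambda x$. Both lower bounds now follow from part (b) of the proposition.
\end{proof}

\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}
\begin{proof}
Define
\[
U_t(x)=f(x)-\inf f+\frac{\lambda_t}2r(x)^2,\qquad D_t=\nabla U_t(x_t),\qquad P_t=U_{t-1}(x_t).
\]
Suppose that $\eta_t\le1/(2L)$, $\lambda_t\le L$, and \eqref{eq:decrease} hold at time $t$. Since $U_t$ is $2L$-smooth,
\[
\E_t[P_{t+1}]\le U_t(x_t)-\frac{\eta_t}2\|D_t\|^2+LB^2\eta_t^2r(x_t)^2.
\]
By \eqref{eq:decrease}, $U_t(x_t)\le P_t-2LB^2\eta_t^2r(x_t)^2$. Therefore
\begin{equation}\label{eq:P}
\E_t[P_{t+1}]\le P_t-\frac{\eta_t}2\|D_t\|^2-LB^2\eta_t^2r(x_t)^2.
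\end{equation}
The same potential controls the bias:
\begin{equation}\label{eq:bias}
\|\nabla f(x_t)-D_t\|^2=\lambda_t^2\|x_t\|^2\le2\lambda_tP_t.
\end{equation}

\textbf{Part (i).} We have $\eta_t\to0$, $\lambda_t\to0$, and $\lambda_{t-1}-\lambda_t\ge\eta_t^2/(2\lambda_{t-1})$. Thus \eqref{eq:P} holds from some deterministic time onward. The nonnegative supermartingale $P_t$ is then almost surely bounded, and \eqref{eq:bias} gives $\nabla f(x_t)-D_t\to0$.

Summing \eqref{eq:P} shows that $\sum_t\eta_t\E\|D_t\|^2$ and $\sum_t\eta_t^2\E[r(x_t)^2]$ are finite. Almost surely, the tails $a_s=\sum_{t\ge s}\eta_t\|D_t\|^2$ tend to zero, and the $L^2$-bounded martingale $Z_t=\sum_{s<t}\eta_s(g_s-\nabla f(x_s))$ converges.

For large $s$, let $s'$ be the first index with $\sum_{s\le t<s'}\eta_t\ge1$. This sum is at most $2$. Some $t\in[s,s')$ satisfies $\|D_t\|^2\le a_s$, and the Cauchy-Schwarz inequality gives $\|x_t-x_s\|\le\sqrt{2a_s}+\|Z_t-Z_s\|$. Hence, as $s\to\infty$,
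\[
\|\nabla f(x_s)\|\le L\|x_t-x_s\|+\|D_t\|+\|\nabla f(x_t)-D_t\|\longrightarrow0.
\]

\textbf{Part (ii).} Put $a=(12LB^2)^{1/3}$, so that $\lambda_t=a(t+k)^{-1/3}$ and $\eta_t=a^{-1}(t+k)^{-2/3}$. Then
\[
\lambda_{t-1}-\lambda_t\ge\frac a3(t+k)^{-4/3}=4LB^2\eta_t^2.
\]
The choice of $k$ ensures that \eqref{eq:P} holds for all $t\ge0$ and that $P_0\le2\Delta$. It follows that $\E[P_t]\le2\Delta$ and $\sum_t\eta_t\E\|D_t\|^2\le4\Delta$. For $K\ge k$ and $t<K$, we have $\eta_t\ge a^{-1}(2K)^{-2/3}$. We also have $\sum_{t<K}\lambda_t\le\frac32aK^{2/3}$. Using \eqref{eq:bias},
\[
\frac1K\sum_{t<K}\E\|\nabla f(x_t)\|^2\le\frac2K\sum_{t<K}\bigl(\E\|D_t\|^2+4\Delta\lambda_t\bigr)
\le\bigl(8\cdot2^{2/3}+12\bigr)\frac{a\Delta}{K^{1/3}}\le60\Delta\Bigl(\frac{LB^2}K\Bigr)^{1/3}.\qedhere
\]
\end{proof}
\end{document}
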